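# Learning Uniformly Positive Bayesian Networks of Logarithmic In-Degree and Their Contrast Features in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a fully observed discrete Bayesian network on $n$ variables in which every variable has at most $d$ parents and all conditional probabilities are at least $\delta$. The graph and the probability tables are otherwise arbitrary, except that each free table entry receives an independent uniform perturbation of width $\sigma$. We prove that the graph can be recovered up to Markov equivalence, with probability at least $1-\varepsilon$, using $(n\delta^{-d}/(\sigma\varepsilon))^{C}$ independent observations and operations, where $C$ is an absolute constant. For fixed $\delta$ this is polynomial up to $d=O(\log n)$. The order of the variables is unknown, the number of children is unrestricted, and no faithfulness margin is assumed. If one variable is a binary class label, the method also finds the smallest set of features on which the informational distance between the classes is maximal, whatever the size of this set.

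## 1. INTRODUCTION

A natural goal of feature selection is to keep those features on which the distributions of two classes differ most. Tsurko and Michalski [1] call them contrast features and measure the difference by the symmetrized Kullback–Leibler distance. They estimate the distributions by multidimensional histograms, add features one at a time, and choose their number with a Rademacher penalty.

Two obstacles separate such a procedure from its goal. Sequential search can miss the best subset [2]. Also, the size of a histogram is exponential in the number of selected features, so a large best subset cannot be evaluated even if it is found.

Koller and Sahami [3] related optimal selection to Markov blankets. Suppose that the label and the features form a Bayesian network. Then the whole contrast is carried by the parents of the label, its children, and the other parents of these children. This set may contain almost all the features, although the network is described by small tables. Both obstacles therefore disappear if the network can be learned efficiently.

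Learning the network is itself difficult. Finding a best-scoring graph is NP-hard even with unlimited data [4]. A network with at most $d$ parents per vertex can also contain a noisy parity of $d$ out of $n$ bits, and the best known algorithms for finding such a parity take time $n^{\Omega(d)}$ [5]. Methods with guarantees for discrete networks fall into three main groups.

Methods of the first group restrict the model. Trees are learned by the Chow–Liu algorithm [6]. More general graphs are learned in polynomial time under conditions on entropies that reveal the order of the variables, together with conditions that make forward selection succeed [7].

Methods of the second group learn an undirected representation [8, 9]. The exponent of $n$ in their running time grows with $d$, and their bounds are in general exponential in the number of children of a vertex.

Methods of the third group test conditional independence. The PC algorithm [10] enumerates conditioning sets, of which it may need $n^{\Omega(d)}$. It relies on faithfulness, that is, on the absence of independences not implied by the graph. Faithfulness holds for almost all tables [11]. A finite sample, however, requires it to hold with a margin, and this requirement is known to be restrictive in Gaussian networks [12]. A recent relaxation that admits parities of bounded order is given in [13]. Closest to the present work is the recursive elimination algorithm of [14], which makes only $O(n^2+nd^22^d)$ tests. It starts from the Markov blankets of all variables, and the tests that find them may condition on almost all variables at once. For discrete data such tests are in general infeasible.

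Smoothed analysis [15] asks whether a difficulty survives a small random perturbation of an arbitrary instance. A single function of $O(\log n)$ variables can be learned in polynomial time under smoothed product distributions [16, 17] and under Markov random fields with smoothed external fields [18]. In these results the target is designated in advance, and the other variables do not include its descendants.

In this work we prove a smoothed polynomial bound for learning an entire network. For fully observed discrete networks with at most $d$ parents per vertex, conditional probabilities at least $\delta$, and uniformly perturbed tables, the cost is polynomial in $n$ and $\delta^{-d}$. To our knowledge, no earlier guarantee for general graphs of bounded in-degree with generic tables has an exponent of $n$ that is independent of $d$.

The main step is to construct a short list that contains the parent set of a vertex. A parent may be almost determined by its other children, so its regression coefficient need not be large. We instead rank products of variables by the sensitivity of a regularized residual. Products of true parents usually have low sensitivity, and a determinant inequality shows that few products can have it.

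Several ingredients are borrowed. The elimination of vertices follows [14, 19]. Combining the survivors of one layer in pairs goes back to Ivakhnenko [20], and monomials are also grown from data in [16]. Adding noise to limit what earlier steps reveal is an idea from adaptive data analysis [21].

## 2. METHOD OF RECOVERING THE NETWORK

### *2.1. Smoothed Networks*

Let $X=(X_1,\dots,X_n)$, $n\ge2$, where $X_v\in\{0,\dots,\tau_v-1\}$ and $\tau_v\ge2$. A distribution *factorizes* over a directed acyclic graph $G$ if it has the form
$$P_\theta(x)=\prod_{v=1}^n\theta_v\bigl(x_v\mid x_{\mathrm{pa}(v)}\bigr),$$
where $\mathrm{pa}(v)$ is the set of parents of $v$. The free parameters are the entries $\theta_v(a\mid c)$ with $a\ge1$. We denote their number by $p$.

A *v-structure* is a configuration $u\to w\leftarrow v$ with $u$ and $v$ nonadjacent. Two graphs are *(Markov) equivalent* if they have the same adjacent pairs and the same v-structures. The *blanket* of a vertex consists of its parents, its children, and the other parents of its children. We write $G[R]$ for the subgraph induced on $R$. The following facts are standard [22, 23].

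- Equivalent graphs have the same factorizing distributions.
- If $R$ contains the parents of all its elements, the law of $X_R$ factorizes over $G[R]$.
- Given its parents, a variable is independent of its other predecessors in a topological order. Given its blanket, it is independent of all remaining variables.

We make three assumptions.

**(A1)** Every vertex of $G$ has at most $d$ parents, where $d\ge1$.

**(A2)** The vector $\theta$ is drawn once, uniformly from a cube $Q=\theta^0+[0,\sigma]^p$ with $\sigma>0$. The observations of the full vector $X$ are then drawn independently from $P_\theta$.

**(A3)** At every point of $Q$, all probabilities $\theta_v(a\mid c)$, including those with $a=0$, are at least $\delta>0$.

The graph $G$ and the point $\theta^0$ are unknown and otherwise arbitrary. For $\varepsilon\in(0,1)$ put
$$K=\frac{n\,\delta^{-d}}{\sigma\varepsilon}.$$
An *operation* means an arithmetic operation or comparison on real numbers, an evaluation of $\exp$ or $\ln$, or a draw of a standard normal variable.

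**Theorem.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Under (A1)–(A3), given $d,\delta,\sigma,\varepsilon$, the algorithm uses at most $K^C$ observations and operations and returns a graph equivalent to $G$ with probability at least $1-\varepsilon$. The probability is over $\theta$, the observations, and the randomness of the algorithm.*

The rest of this section constructs the algorithm. All proofs are collected in the Appendix.

By (A3) we have $\tau_v\le1/\delta$. Hence $\delta\le1/2$, $2^d\le K$, and $p\le n\delta^{-d-1}\le K^2$. Bounding the factors with $v\in A$ from below and summing out the others gives
$$P_\theta(X_A=x_A)\ge\delta^{|A|}.\tag{1}$$
This bound uses (A3) only for the tables of the vertices in $A$.

We fix
$$T=C_0\lceil\log_2K\rceil,\qquad m=2^{9T},\qquad m'=2^{145T},\qquad\gamma=2^{-72T},$$
where the absolute constant $C_0$ is a sufficiently large multiple of 4. Thus $2^T$ may be assumed to exceed any fixed power of $K$, which we use without further comment. The algorithm takes a *first sample* of size $m$ to propose parent sets and a *second sample* of size $m'$ to test them. We put $Z_v=1$ if $X_v=1$ and $Z_v=-1$ otherwise.

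### *2.2. Terminal Vertices*

Call a vertex $v$ of a directed acyclic graph *terminal* if

(i) every other parent of a child of $v$ is adjacent to $v$;

(ii) any two nonadjacent neighbors of $v$ are both parents of $v$.

A vertex without children is terminal, so terminal vertices always exist. Put $R_n=\{1,\dots,n\}$. For $j=n,\dots,1$, let $v_j$ be the terminal vertex of $G[R_j]$ with the smallest number, let $S_j$ be its set of neighbors in $G[R_j]$, and put $R_{j-1}=R_j\setminus\{v_j\}$. Let $G^*$ be the graph in which $v_j$ has parent set $S_j$. All these objects depend on $G$ alone.

**Lemma 1.** *The graph $G^*$ is equivalent to $G$. For every $j$ we have $|S_j|\le d$, and the law of $X_{R_j}$ factorizes over $G[R_j]$.*

### *2.3. Testing a Proposed Parent Set*

A *triple* $(u,v,A)$ consists of two distinct vertices and a set $A$ of at most $d$ other vertices. For $a,b\in\{+1,-1\}$ put
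$$P_{ab}=P_\theta(Z_u=a,\ Z_v=b,\ X_w=1\text{ for all }w\in A),\qquad\Delta=P_{++}P_{--}-P_{+-}P_{-+}.$$
If $X_u$ and $X_v$ are independent given $X_A$, then $\Delta=0$. Let $\hat\Delta$ be computed from the frequencies in the second sample. We declare the triple *independent* if $|\hat\Delta|\le\gamma/2$, and *dependent* otherwise.

Let $v\in R$ and $B\subseteq R\setminus\{v\}$ with $|B|\le d$. The pair $(v,B)$ is *accepted in $R$* if

(a) $(u,v,B)$ is declared independent for all $u\in R\setminus(B\cup\{v\})$;

(b) $(u,v,A)$ is declared dependent for all $u\in B$ and $A\subseteq B\setminus\{u\}$;

(c) $(u,u',A\cup\{v\})$ is declared dependent for all distinct $u,u'\in B$ and $A\subseteq B\setminus\{u,u'\}$.

Call a triple $(u,v,A)$ *linked* if, in $G$, the vertices $u$ and $v$ are adjacent or have a common child in $A$. We say that the tests are *correct* on a family of triples if all its triples with $\Delta=0$ are declared independent and all its linked triples are declared dependent. Nothing is required of the other triples.

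**Lemma 2.** *Suppose that the tests are correct on the triples in (a)–(c) with $R=R_j$. Then $(v,B)$ is accepted in $R_j$ if and only if $v$ is terminal in $G[R_j]$ and $B$ is its set of neighbors there.*

A union bound over all linked triples would guarantee only a margin $n^{-O(d)}$. The next lemma gives a polynomial margin for the triples that are actually examined, even though they are chosen from the data.

**Lemma 3.** *Let $\mathcal T$ be a family of at most $2^{5T}$ triples, determined by the first sample and by auxiliary randomness independent of $\theta$ and the observations. The tests are correct on $\mathcal T$ with probability at least $1-3\cdot2^{-T}$.*

### *2.4. Sensitivity of the Residual*

Fix $R$ and $v\in R$. For $U\subseteq R\setminus\{v\}$ put $\chi_U=\prod_{u\in U}Z_u$, with $\chi_\varnothing=1$. We identify a function with the vector of its values on the first sample and use the inner product
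$$\langle f,g\rangle=\frac1m\sum_{k=1}^m f_kg_k .$$
In particular, $\|\chi_U\|=1$. The sample is *regular* if
$$\bigl|\langle\chi_U,\chi_{U'}\rangle-\mathbb E_\theta\,\chi_U\chi_{U'}\bigr|\le2^{-4T}\tag{2}$$
for all $U,U'\subseteq R\setminus\{v\}$ of size at most $d$.

Let $\mathcal D$ be a nonempty family of such sets, let $W\in\mathbb R^m$, and let $1\le i\le T$. Put $s=2^{-i}$ and
$$\Phi(g)=\frac1{|\mathcal D|}\sum_{U\in\mathcal D}\cosh\frac{\langle g,\chi_U\rangle}{s},\qquad F(g)=\frac12\|g-W\|^2+\Phi(g).$$
The unique minimizer $\rho$ of $F$ is a residual: it is close to $W$ and almost orthogonal to all $\chi_U$, $U\in\mathcal D$. The Hessian of $\Phi$ at $\rho$ is the positive semidefinite operator
$$Hg=\frac1{s^2|\mathcal D|}\sum_{U\in\mathcal D}\cosh\Bigl(\frac{\langle\rho,\chi_U\rangle}{s}\Bigr)\langle g,\chi_U\rangle\,\chi_U .$$
We define the *sensitivity* of $U$ by
$$\lambda_U=\langle\chi_U,(I+H)^{-1}\chi_U\rangle .$$

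*Thinning $\mathcal D$ with input $W$ at scale $i$* means computing all sensitivities within a factor of 2 and keeping the $4\cdot8^i$ sets with the smallest computed values. Ties are broken in a fixed way, and a smaller family is kept whole. The computation is deterministic and is described in the proof of the theorem.

**Lemma 4.** *Let $\theta\in Q$ and let the sample be regular. Suppose that $|\mathcal D|\le16\cdot64^T$ and that all sets in $\mathcal D$ have size at most $r$, where $r\le2d$. Let $U\in\mathcal D$ and $f,\zeta\in\mathbb R^m$, with $\Phi(\zeta)\le2^i$. Consider the real $t$ for which $\|f+t\chi_U\|\le2$ and thinning with input $f+t\chi_U+\zeta$ at scale $i$ discards $U$. The set of these $t$ has Lebesgue measure at most*
$$1280\,T\,\delta^{-2r}\,2^{-i}.$$

Thus a product whose coefficient is uncertain on a sufficiently large scale is likely to survive.

### *2.5. Lists of Candidate Parent Sets*

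Draw independent vectors $\xi^1,\dots,\xi^T\in\mathbb R^m$ with independent standard normal coordinates. Form the noisy copies of the target
$$W^i=Z_v+2^{-i}\sqrt m\,\xi^i,\qquad i=1,\dots,T.\tag{3}$$
Because of the noise, $W^1,\dots,W^i$ reveal a coefficient only to an accuracy of order $2^{-i}$.

Put $q=\lceil\log_2d\rceil$, and let $\mathcal F_0$ consist of the subsets of $R\setminus\{v\}$ of size at most 1. For a sequence $1\le i_1<\dots<i_q\le T$, perform the following two steps for $\ell=1,\dots,q$.

1. Let $\mathcal D_\ell$ consist of all unions $A\cup B$ of size at most $d$ with $A,B\in\mathcal F_{\ell-1}$, where $A=B$ is allowed.
2. Obtain $\mathcal F_\ell$ by thinning $\mathcal D_\ell$ with input $W^{i_\ell}$ at scale $i_\ell$.

The list $\mathcal L(R,v)$ is the union of the families $\mathcal F_q$ over all such sequences. There are at most $2^T$ sequences, so
$$|\mathcal D_\ell|\le16\cdot64^T,\qquad|\mathcal L(R,v)|\le4\cdot16^T.\tag{4}$$

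We first analyze the list in an auxiliary Gaussian model.

**Lemma 5.** *Fix $\theta\in Q$, a regular sample, a vector $f_0$ with $\|f_0\|\le1$, and a set $S\subseteq R\setminus\{v\}$ with $|S|\le d$. Let $t_U$, $U\subseteq S$, be independent centered normal variables with standard deviation $2^{-T/4}$, independent of $\xi^1,\dots,\xi^T$. Replace $Z_v$ in (3) by*
$$f=f_0+\sum_{U\subseteq S}t_U\chi_U .$$
*Then the resulting list contains $S$ with probability at least $1-3\cdot2^{-T/5}$.*

The perturbation in (A2) is applied to the tables of $G$, while the elimination follows $G^*$. Let $\theta^*$ be the parameter vector of $P_\theta$ with respect to $G^*$. Its coordinates may be dependent, but its law is almost invariant under small shifts.

**Lemma 6.** *Let $a$ be a fixed vector supported on the coordinates $\theta^*_v(1\mid\cdot)$ of one vertex $v$. The total variation distance between the laws of $\theta^*$ and $\theta^*+a$ is at most $18p\,\delta^{-d-1}\sigma^{-1}\|a\|_\infty$.*

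This allows us to transfer Lemma 5 to the actual observations.

**Lemma 7.** *Under (A1)–(A3), for every $j$ the list $\mathcal L(R_j,v_j)$ contains $S_j$ with probability at least $1-2^{-T/6}$.*

### *2.6. Algorithm for Recovering the Network*

Draw the two samples and the vectors $\xi^1,\dots,\xi^T$ once. Stop with failure if $\|\xi^i\|>2^T$ for some $i$. Otherwise start with $R=\{1,\dots,n\}$ and repeat the following steps until $R$ is empty.

1. Construct $\mathcal L(R,v)$ for every $v\in R$.
2. Check (a)–(c) for all pairs $(v,B)$ with $B\in\mathcal L(R,v)$. Stop with failure if no pair is accepted.
3. Take an accepted pair with the smallest $v$, record $B$ as the parent set of $v$, and delete $v$ from $R$.

The proof of the theorem shows that the output is exactly $G^*$ with probability at least $1-\varepsilon/2$.

## 3. APPLICATION TO CONTRAST FEATURE SELECTION

### *3.1. The Optimal Set of Features*

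Let one of the variables be a binary class label $Y$, and call the others features. For a set $A$ of features, let $P_A^y$ be the law of $X_A$ given $Y=y$. The *contrast* of $A$ is
$$J(A)=\mathrm{KL}(P_A^0\,\|\,P_A^1)+\mathrm{KL}(P_A^1\,\|\,P_A^0).$$

**Statement.** *Under (A1)–(A3), with $K^{O(1)}$ observations and operations and with probability at least $1-\varepsilon$, one can find:*

- *a set $M$ of features that maximizes $J$ and is contained in every other maximizer;*
- *a number that differs from $J(M)$ by at most $\varepsilon$;*
- *a classifier that uses only $X_M$ and whose error exceeds the Bayes error by at most $\varepsilon$.*

There is no restriction on $|M|$. A histogram on $M$ may therefore have exponentially many more cells than there are observations.

### *3.2. The Role of the Assumptions*

Without the perturbation, an edge may have no effect on the distribution, and the graph is then not identifiable. The model also contains the noisy parity problem mentioned in the Introduction.

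Exponential dependence on $d$ is necessary even with the perturbation. Take $d+2$ binary variables and $Q=[1/4,3/4]^p$. Let the first $d+1$ vertices have no parents, and let the last vertex have parent set either $\{1,\dots,d\}$ or $\{2,\dots,d+1\}$. Two observations agree on a given one of these sets with probability at most $(5/8)^d$. If no such agreement occurs among $N$ observations, the values of the last variable are independent fair bits under both graphs. The two laws of the sample thus differ by at most $N^2(5/8)^d$ in total variation. Success with probability $2/3$ for both graphs requires $N\ge(8/5)^{d/2}/\sqrt3$.

## 4. CONCLUSION

We have shown that a fully observed discrete Bayesian network with $O(\log n)$ parents per vertex and conditional probabilities bounded below by a constant can be recovered, up to equivalence, in polynomial time after a uniform perturbation of its tables of inverse polynomial width. In the same model, the smallest set of features with maximal contrast is found exactly.

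The exponent $C$ given by the proof is very large, and we have not tried to reduce it. The result establishes polynomial complexity but does not yet provide a practical procedure. Networks with hidden variables, and networks whose conditional probabilities approach zero, are not covered by the polynomial bound.

## APPENDIX

**Proof of Lemma 1.** If $v_j$ has no children in $R_j$, then $S_j\subseteq\mathrm{pa}(v_j)$. Otherwise let $c$ be its last child in $R_j$ in a topological order of $G$. By (ii), $c$ is adjacent to all other elements of $S_j$, and they all precede $c$. Hence $\{v_j\}\cup(S_j\setminus\{c\})\subseteq\mathrm{pa}(c)$. In both cases $|S_j|\le d$.

Let $G_j$ consist of $G[R_j]$ and the arrows from $S_i$ to $v_i$ for all $i>j$. This graph is acyclic and has the same adjacent pairs as $G$. Moreover, $G_n=G$ and $G_0=G^*$.

The passage from $G_j$ to $G_{j-1}$ reverses the arrows leading from $v_j$ into $R_j$. By (i), none of these arrows belongs to a v-structure before the reversal. By (ii), none belongs to one after it. Thus all $G_j$ are equivalent, and $P_\theta$ factorizes over each of them. In $G_j$, the set $R_j$ contains the parents of all its elements, which gives the last claim. ∎

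**Proof of Lemma 2.** Parents, neighbors, and blankets refer here to $G[R_j]$. By Lemma 1, the law of $X_{R_j}$ factorizes over this graph.

Suppose that $v$ is terminal and $B$ is its set of neighbors. By (i), $B$ is the blanket of $v$, so (a) holds. The triples in (b) are linked by adjacency. In (c), the vertices $u,u'$ are adjacent or, by (ii), have the common child $v$. These triples are linked too, and the pair is accepted.

Conversely, suppose that the pair is accepted. By (a), no triple $(u,v,B)$ with $u\in R_j\setminus(B\cup\{v\})$ is linked. So $B$ contains all neighbors of $v$. Since it contains the children of $v$, it also contains their other parents. Thus $B$ contains the blanket of $v$.

Suppose that some $u\in B$ is not adjacent to $v$. Consider the subgraph induced on $u$, $v$, and their ancestors, and let $A$ be the blanket of $v$ in this subgraph. A common child of $u$ and $v$ cannot be an ancestor of either, so $A\subseteq B\setminus\{u\}$. The variables $X_u$ and $X_v$ are independent given $X_A$, contrary to (b). Therefore $B$ equals both the set of neighbors and the blanket of $v$. This proves (i).

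Suppose that (ii) fails for nonadjacent $u,u'\in B$, and let $u'$ be the later of the two in a topological order. Then $u'$ is a child of $v$. Its other parents lie in the blanket $B$, so its parent set is $A\cup\{v\}$ for some $A\subseteq B\setminus\{u,u'\}$. Given these parents, $X_{u'}$ is independent of $X_u$, contrary to (c). ∎

**Proof of Lemma 3.** Divide $Q$ into cubes of side $h=\sigma2^{-11T}$, and let $\bar\theta$ be the center of the cube containing $\theta$. Coupling the variables in topological order shows that $P_\theta$ and $P_{\bar\theta}$ differ by at most $ph$ in total variation. Hence drawing the first sample from $P_{\bar\theta}$ changes the joint law of $(\theta,\mathcal T)$ by at most $mph\le2^{-T}$. After this change, conditionally on the small cube, $\theta$ is uniform in it and independent of $\mathcal T$.

Fix a small cube and a linked triple $(u,v,A)$. We choose one vertex and a deterministic table for it.

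- If $u$ and $v$ are adjacent, say $u\to v$, let $X_v=1$ when $X_u=1$ and $X_v=0$ otherwise.
- Otherwise take a common child $w\in A$, and let $X_w=1$ when $Z_u=Z_v$ and $X_w=0$ otherwise.

Let $\theta(t)$ be obtained from $\theta$ by mixing the table of the chosen vertex with this deterministic table, with weights $1-t$ and $t$. Each $P_{ab}$ is affine in $t$, so $\varphi(t)=\Delta(\theta(t))$ is a polynomial of degree at most 2. At $t=1$ we have $P_{+-}=P_{-+}=0$, and (1) gives $P_{++},P_{--}\ge\delta^{|A|+1}$. Therefore
$$\varphi(1)\ge\delta^{2|A|+2}.\tag{A.1}$$

Let $\mu$ be the measure of the closed set $\{t\in[0,1]:|\varphi(t)|\le\gamma\}$. If $\mu>0$, this set contains three points at mutual distances at least $\mu/2$. Lagrange interpolation at these points gives $\varphi(1)\le12\gamma/\mu^2$. Thus $\mu\le4\delta^{-d-1}\gamma^{1/2}$.

For fixed $t$, the coordinates of $\theta(t)$ are independent and uniform on intervals whose endpoints have moved by at most $t$. Hence the laws of $\theta(t)$ and $\theta$ differ by at most $2pt/h$ in total variation. Averaging over $t\in[0,\gamma^{1/4}]$, we obtain
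$$\mathbb P\{|\Delta(\theta)|\le\gamma\}\le\gamma^{1/4}\Bigl(\frac{2p}h+4\delta^{-d-1}\Bigr)\le2^{-18T}2^{12T}=2^{-6T}.$$
Now sum over $\mathcal T$ and return to the original law. With probability at least $1-2\cdot2^{-T}$, all linked triples in $\mathcal T$ have $|\Delta|>\gamma$.

By Hoeffding's inequality, the second sample estimates all $P_{ab}$ for all triples within $\gamma/10$, except with probability
$$8n^2(n+1)^d\exp(-m'\gamma^2/50)=8n^2(n+1)^d\exp(-2^T/50)\le2^{-T}.$$
In that case $|\hat\Delta-\Delta|<\gamma/2$ for all triples, which completes the proof. ∎

**Proof of Lemma 4.** *Step 1: a lower bound for Gram determinants.* Number the variables in a topological order of $G$. Write $A\prec B$ if $\sum_{u\in A}2^u<\sum_{u\in B}2^u$. We claim that every polynomial $g=\chi_B+\sum_{A\prec B}c_A\chi_A$ satisfies $\mathbb E_\theta g^2\ge\delta^{|B|}$.

This is clear for $B=\varnothing$. Otherwise let $u=\max B$ and write $g=Z_ug_1+g_0$, where $g_0$ and $g_1$ depend only on earlier variables. Given these variables, the variance of $Z_u$ is at least $4\delta(1-\delta)\ge\delta$. So $\mathbb E_\theta g^2\ge\delta\,\mathbb E_\theta g_1^2$. The polynomial $g_1$ has the same form with $B\setminus\{u\}$ in place of $B$, and the claim follows by induction.

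By Gram–Schmidt orthogonalization in the order $\prec$, the matrix $\Gamma=(\mathbb E_\theta\chi_A\chi_B)$ of any $N$ distinct sets of size at most $r$ satisfies
$$\det\Gamma\ge\delta^{rN}.\tag{A.2}$$

*Step 2: bounds for the residual.* The set $\mathcal I=\{t:\|f+t\chi_U\|\le2\}$ is an interval. For $t\in\mathcal I$ and $W=f+t\chi_U+\zeta$ we have
$$\Phi(\rho)\le F(\rho)\le F(\zeta)\le2+2^i\le2^{i+1}.$$
Put $D=2\cdot8^i$. Using $\cosh z\ge e^{|z|}/2$ for the second bound, we get
$$\operatorname{tr}H=4^i\Phi(\rho)\le D,\qquad|\langle\rho,\chi_U\rangle|\le2^{-i}\ln\bigl(2^{i+2}|\mathcal D|\bigr)\le10T\,2^{-i}.\tag{A.3}$$

*Step 3: few sets have low sensitivity.* Put $\kappa=\delta^{2r}/16$. Suppose that for some $t\in\mathcal I$ there are $2D$ sets $A\in\mathcal D$ with $\lambda_A\le\kappa$.

Let $E$ be the span of the eigenvectors of $H$ with eigenvalues greater than 1, and let $\Pi$ be the orthogonal projection onto $E^\perp$. By (A.3), $\dim E\le D$. Also $(I+H)^{-1}\succeq\Pi/2$, so $\|\Pi\chi_A\|^2\le2\kappa$ for each of the $2D$ sets. Their empirical Gram matrix is therefore a sum $\Gamma_1+\Gamma_2$ of positive semidefinite matrices with
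$$\operatorname{rank}\Gamma_1\le D,\qquad\operatorname{tr}\Gamma_2\le4\kappa D.$$
By (2), their population Gram matrix $\Gamma$ differs from this sum by at most $2D\,2^{-4T}\le4\cdot2^{-T}\le\kappa$ in operator norm.

The compression of $\Gamma$ to a $D$-dimensional subspace of $\ker\Gamma_1$ thus has trace at most $5\kappa D$. Hence the $D$ smallest eigenvalues of $\Gamma$ sum to at most $5\kappa D$. The other $D$ eigenvalues sum to at most $\operatorname{tr}\Gamma=2D$. The inequality of arithmetic and geometric means gives
$$\det\Gamma\le(5\kappa)^D2^D<\delta^{2rD},$$
contrary to (A.2).

So fewer than $2D=4\cdot8^i$ sets have sensitivity at most $\kappa$. If $\lambda_U\le\kappa/4$, every set whose computed value does not exceed that of $U$ has sensitivity at most $\kappa$. In this case $U$ is kept.

*Step 4: the sensitivity of $U$ is usually low.* The minimizer satisfies $\rho+\nabla\Phi(\rho)=f+t\chi_U+\zeta$. By the implicit function theorem, $d\rho/dt=(I+H)^{-1}\chi_U$, and hence
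$$\frac d{dt}\langle\rho,\chi_U\rangle=\lambda_U\ge0.$$
By (A.3), $\int_{\mathcal I}\lambda_U\,dt\le20T\,2^{-i}$. The set of $t\in\mathcal I$ with $\lambda_U>\kappa/4=\delta^{2r}/64$ therefore has measure at most $1280T\delta^{-2r}2^{-i}$. ∎

**Proof of Lemma 5.** Write $S$ as a union of $2^q$ sets of size at most 1, some possibly empty. Call them the blocks of level 0. The blocks of level $\ell$ are obtained by joining consecutive blocks of level $\ell-1$ in pairs. Each level $\ell\ge1$ has at most $d$ blocks, and the only block of level $q$ is $S$. Put
$$g_\ell=\Bigl\lceil2\log_2\bigl(1300\,dT\,\delta^{-2^{\ell+1}}\bigr)\Bigr\rceil\ge20 .$$
Since $2^q<2d$ and $d\le d\log_2(1/\delta)\le T/C_0$, for large $C_0$ we have
$$\sum_{\ell=1}^qg_\ell\le q\bigl(22+2\log_2(dT)\bigr)+16\,d\log_2\frac1\delta\le\frac T4.\tag{A.4}$$

Consider the following process, which knows $S$ and is used only in the analysis. It starts at level $\ell=1$ with the family $\mathcal F_0$ and the index $i=T/4$. An *attempt* increases $i$ by $g_\ell$ and thins $\mathcal D_\ell$ with input $W^i$ at scale $i$.

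If all blocks of level $\ell$ survive, the attempt succeeds, its result becomes $\mathcal F_\ell$, and the process moves to the next level. Otherwise the result is discarded and a new attempt is made at the same level. The process *aborts* if the next index would exceed $T$.

If the process completes level $q$, its successful indices form one of the sequences used in the list, and so the list contains $S$. It remains to bound the probability of aborting.

Let $\mathcal E=\{\|f\|\le2\}$. Since $\mathbb E\|f-f_0\|^2\le2^d2^{-T/2}$, Markov's inequality gives $\mathbb P(\mathcal E^c)\le2^{-T/4}$.

Consider an attempt at level $\ell$ that moves the index from $i'$ to $i=i'+g_\ell$, and condition on $W^1,\dots,W^{i'}$. These vectors determine all earlier outcomes and the family $\mathcal D_\ell$, which contains all blocks of level $\ell$.

Put $\zeta=2^{-i}\sqrt m\,\xi^i$. Each variable $2^i\langle\zeta,\chi_A\rangle$ is standard normal, so the conditional mean of $\Phi(\zeta)$ is $e^{1/2}$. Hence $\Phi(\zeta)>2^i$ has conditional probability at most $2\cdot2^{-i}$.

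Fix a block $U$ of level $\ell$, and condition also on $\xi^i$ and on all $t_A$ with $A\ne U$. The conditional law of $t_U$ is normal with inverse variance
$$4^{T/4}+\sum_{k=1}^{i'}4^k\le\tfrac73\,4^{i'}.$$
Its density is therefore at most $2^{i'}$. We apply Lemma 4 with $r=2^\ell$ and sum over the blocks:
$$\mathbb P\bigl(\text{the attempt fails and }\mathcal E\text{ holds}\mid W^1,\dots,W^{i'}\bigr)\le2\cdot2^{-i}+1280\,dT\delta^{-2^{\ell+1}}2^{-g_\ell}\le2^{-g_\ell/2}.\tag{A.5}$$

Now fix a string of successes and failures that ends in an abort. It determines the levels and indices of all its attempts. Let $a_k$ be the probability that the first $k$ outcomes agree with the string. Always $a_k\le a_{k-1}$. If the $k$th outcome is a failure at level $\ell$, then (A.5) gives
$$a_k\le2^{-g_\ell/2}a_{k-1}+\mathbb P(\mathcal E^c).$$

By (A.4), the increments of the successful attempts and the increment causing the abort total at most $T/4$. Since the index starts at $T/4$, the increments of the failed attempts total more than $T/2$. The probability of the string is thus at most
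$$2^{-T/4}+2\,\mathbb P(\mathcal E^c)\le3\cdot2^{-T/4}.$$
These strings have length at most $T/20$, and none is a prefix of another. There are at most $2^{T/20}$ of them, so the process aborts with probability at most $3\cdot2^{-T/5}$. ∎

**Proof of Lemma 6.** The graphs $G$ and $G^*$ describe the same positive distributions, and their parameters are ratios of marginal probabilities. Hence $\theta\mapsto\theta^*$ is a diffeomorphism between the two open parameter sets. In particular, both have dimension $p$.

The Fisher information matrix for $G$ is block diagonal, with one multinomial block for each vertex $v$ and each parent configuration $c$. Thus
$$\det I_G=\prod_v\prod_c\frac{P_\theta(X_{\mathrm{pa}(v)}=c)^{\tau_v-1}}{\prod_{b=0}^{\tau_v-1}\theta_v(b\mid c)},\tag{A.6}$$
and the analogous formula holds for $G^*$. By the transformation rule for Fisher information, the density of $\theta^*$ is
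$$\pi(\theta^*)=\sigma^{-p}\,\mathbb I\{\theta\in Q\}\,\sqrt{\det I_{G^*}/\det I_G}.$$

Put $h=2\delta^{-d-1}\|a\|_\infty$. We may assume $h\le1/2$, since otherwise the asserted bound exceeds 1. For $\theta\in Q$, all conditional probabilities in $G^*$ are at least $\delta^{d+1}$, by (1) and Lemma 1. The shift by $a$ changes one factor of the joint distribution. It therefore multiplies the probability of every event by a number in $[e^{-h},e^h]$, and every conditional probability by a number in $[e^{-2h},e^{2h}]$.

Consequently, each coordinate of $\theta$ moves by at most $2h$. Since $(\tau_v-1)+2\tau_v\le5(\tau_v-1)$, formula (A.6) shows that each of the two determinants is multiplied by a number in $[e^{-5ph},e^{5ph}]$.

With probability at least $1-4ph/\sigma$, every coordinate of $\theta$ is at distance at least $2h$ from the ends of its interval. On this event, $\pi(\theta^*+a)\ge e^{-5ph}\pi(\theta^*)$. The total variation distance is therefore at most $4ph/\sigma+5ph\le9ph/\sigma$. ∎

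**Proof of Lemma 7.** Write $v=v_j$ and $S=S_j$. The list is a function of $W^1,\dots,W^T$ and of the first-sample values of $X_{R_{j-1}}$, which we call the covariates. In $G^*$, the set $R_{j-1}$ consists of the predecessors of $v$. Hence the law of the covariates does not depend on the table $\theta^*_v$, and the conditional mean of $Z_v$ given the covariates is
$$f_0=2\theta_v^*(1\mid X_S)-1.$$
We make two changes to the experiment.

First, replace $Z_v$ in (3) by $f_0$. Condition on $\theta^*$ and the covariates. For one observation, let $e=Z_v-f_0$ and let $e'$ be an independent copy of $e$. The $T$ noisy values for this observation originally follow a mixture of shifted normal laws, and after the change they follow a single normal law. Under the latter law, the second moment of the likelihood ratio is
$$\mathbb E\exp(b\,ee'),\qquad b=\frac1m\sum_{i=1}^T4^i\le\frac{2\cdot4^T}m.$$
The variable $ee'$ is centered and lies in $[-4,4]$, so this expectation is at most $\exp(8b^2)$ by Hoeffding's lemma. For all $m$ observations, the $\chi^2$ distance is at most $\exp(32\cdot2^{-5T})-1$. The total variation distance is therefore at most $2^{-T}$.

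Second, take independent variables $t_U$ as in Lemma 5 and add $\frac12\sum_{U\subseteq S}t_U\chi_U(c)$ to each entry $\theta_v^*(1\mid c)$. After the first change, the experiment is defined for arbitrary real values of these entries. By Lemma 6, applied conditionally on $(t_U)$, the second change costs at most
$$18p\,\delta^{-d-1}\sigma^{-1}\,2^{d-1}2^{-T/4}\le2^{-T/5}$$
in total variation. It leaves the law of the covariates unchanged and replaces $f_0$ by $f_0+\sum_Ut_U\chi_U$.

By Hoeffding's inequality, the covariates satisfy (2) except with probability $2(n+1)^{2d}\exp(-2^T/2)\le2^{-T}$. Conditionally on $\theta^*$ and on regular covariates, we are now in the setting of Lemma 5. The total probability of missing $S$ is at most
$$2\cdot2^{-T}+4\cdot2^{-T/5}\le2^{-T/6}.\qquad∎$$

**Proof of Theorem.** Let $\mathcal T$ consist of the triples in (a)–(c) with $R=R_j$, for all $j$, all $v\in R_j$, and all $B\in\mathcal L(R_j,v)$. The sets $R_j$ are not random, so $\mathcal T$ is a function of the first sample and the vectors $\xi^i$. By (4),
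$$|\mathcal T|\le n^2\cdot4\cdot16^T\,(n+d2^d+d^22^d)\le2^{5T}.$$
Since $\mathbb E\|\xi^i\|^2=1$, the initial stop has probability at most $T4^{-T}\le2^{-T}$. By Lemmas 3 and 7, outside an event of probability
$$4\cdot2^{-T}+n2^{-T/6}\le\varepsilon/2,$$
there is no initial stop, the tests are correct on $\mathcal T$, and $S_j\in\mathcal L(R_j,v_j)$ for every $j$.

Assume these properties, and suppose that the current set is $R_j$. By Lemma 2, the pair $(v_j,S_j)$ is accepted, and every accepted pair consists of a terminal vertex and its neighbors. The algorithm therefore chooses $(v_j,S_j)$ and passes to $R_{j-1}$. By induction it returns $G^*$, which is equivalent to $G$ by Lemma 1.

It remains to describe the computation of the sensitivities and to count operations. The function $F$ is nonnegative and 1-strongly convex. On the set $\{F\le F(0)\}$ its Hessian is at most $\beta I$, where $\beta=1+F(0)/s^2$. Gradient descent from 0 with step $1/\beta$ stays in this set and multiplies $F-\min F$ by at most $1-1/\beta$ at each step. After $\lceil\beta\ln(8F(0)/s^2)\rceil$ steps it reaches a point within distance $s/2$ of $\rho$.

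Using this point in place of $\rho$ changes every hyperbolic cosine in $H$ by a factor of at most $e^{1/2}<2$. A matrix inversion then gives all sensitivities within a factor of 2.

If there is no initial stop, then $F(0)=1+\|W^i\|^2/2=2^{O(T)}$, so each thinning takes $2^{O(T)}$ operations. There are at most $n^2q2^T$ thinnings and $2^{5T}$ tests. The numbers of observations and operations are thus $2^{O(T)}=K^{O(1)}$. ∎

**Proof of Statement.** Run the algorithm, and let $M$ be the blanket of the label in the resulting graph. With probability at least $1-\varepsilon/2$ this graph is $G^*$. Blankets are determined by adjacent pairs and v-structures, so $M$ is then also the blanket in $G$.

By the chain rule for the Kullback–Leibler distance, $J(A)$ does not exceed the contrast of all the features. Equality holds exactly when $Y$ is independent of the remaining features given $X_A$. Thus $M$ is a maximizer.

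The derivation of (A.1) applies to conditioning sets of any size. It shows that $\Delta$ is a nonzero polynomial in $\theta$ for every linked triple, with no restriction on $|A|$. Almost surely none of these finitely many polynomials vanishes. Every maximizer $A$ must then contain the neighbors of the label, and hence also the other parents of its children. So $A\supseteq M$.

Estimate the tables of $G^*$ by conditional frequencies in the second sample, and denote the resulting distribution by $\hat P$. By Hoeffding's inequality, with probability at least $1-2^{-T}$ all cell frequencies involved are within $2^{-T}$ of their probabilities. These probabilities are at least $\delta^{d+1}$ by (1). Therefore
$$|\ln\hat P(x)-\ln P_\theta(x)|\le4n\,\delta^{-d-1}2^{-T}\le\varepsilon/8\quad\text{for all }x.$$

Let $\Lambda$ be the log odds of $Y=1$ given all the features under $P_\theta$, and let $\hat\Lambda$ be the same quantity under $\hat P$. Both depend only on $X_M$, and $|\hat\Lambda-\Lambda|\le\varepsilon/4$. The function $\hat\Lambda$ is computed directly from the tables. Classification by its sign differs from the Bayes rule only where $|\Lambda|\le\varepsilon/4$. At such points the conditional excess error is $|\tanh(\Lambda/2)|\le\varepsilon$.

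Finally,
$$J(M)=\mathbb E_\theta[\Lambda\mid Y=1]-\mathbb E_\theta[\Lambda\mid Y=0].$$
Here $|\Lambda|\le n\ln(1/\delta)$, and each class has probability at least $\delta$. By Hoeffding's inequality, with probability at least $1-2^{-T}$ both class averages of $\Lambda$ over the second sample are within $\varepsilon/4$ of their means. The difference of the class averages of $\hat\Lambda$ is then within $\varepsilon$ of $J(M)$. The total failure probability is at most $\varepsilon/2+2\cdot2^{-T}\le\varepsilon$. ∎
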